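# Hiding in the Market: Secret Price Cuts Limit Collusion When Market Size Follows a Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a stable market, patient firms can sustain high prices even if each observes only its own sales. We show that this can break down when market size follows an unobserved geometric random walk, however small its volatility $\sigma$. We study Nash equilibria whose prices stay in a fixed compact set inside the feasible range. Unverifiable communication is allowed. A firm's price is assumed to affect all its rivals proportionally, which is automatic in a duopoly.

For constant-elasticity demand, the sales-weighted price in every such equilibrium tends to the competitive price as the horizon grows. For symmetric logit demand and the symmetric linear duopoly, joint profit is asymptotically at most competitive, provided firms know each other's prescribed prices. If, in addition, prices never fall below the competitive level, the expected total overcharge in these settings is $O(\sigma^{-2})$, uniformly in the horizon. We also construct approximate equilibria that mark the limits of these results, using short horizons, price cycles, and secret price experiments.

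*Keywords:* dynamic pricing, algorithmic collusion, changing markets, repeated games

## 1 Introduction, Contributions, Literature

### 1.1 Introduction

Firms increasingly leave their pricing to algorithms, and there is much concern that these algorithms may collude. High prices can last only if no firm gains by switching to an algorithm that undercuts the others. Stigler (1964) identified the main obstacle: price cuts can be secret, so a firm must infer them from its own noisy sales.

The theory of repeated games has largely removed this obstacle for patient firms. Noise averages out, and a lasting price cut is eventually detected and punished. The argument presupposes that a firm knows how much it should sell when nobody cheats.

Den Boer (2013) argues that demand is rarely that stable, and studies a seller who tracks an unobserved market process. Two passages of his paper are our starting point. In Section 4.2 he treats competitors' price changes as movements of the market process. In Section 2.4 he sets aside the model in which the market multiplies demand, partly because a monopolist then has no need to estimate the market.

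A cartel does need that estimate, because a rival's price cut looks like a shrinking market. Suppose that log market size is a random walk with step variance $\sigma^2$. Let a firm phase in, over $L$ periods, a permanent cut that lowers its rivals' log demand by $s$. The Kullback–Leibler divergence that this creates in their data is at most $s^2/(2\sigma^2L)$, however long they keep watching.

This defeats the usual statistical tests. But a cartel might try other devices, such as recalibrating during spells of competition, pooling reports, or following a common software provider. We ask what can be achieved by any of them.

### 1.2 Contributions

We study a repeated pricing game with effective horizon $T$, in which market size is a geometric random walk with a commonly known law. Prices may fluctuate forever, and firms may exchange unverifiable messages. Our bounds assume proportional substitution and equilibrium prices in a compact set inside the feasible range. They cover all policies if demand is multiplicatively separable. For other demand functions they cover policies under which firms know each other's prescribed prices.

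- (i) In every Nash equilibrium, each firm's average marginal incentive to undercut is $O((\sigma^2T)^{-1/3})$. With constant elasticities, the average price paid therefore tends to the competitive price. With symmetric logit demand or in a symmetric linear duopoly, joint profit is asymptotically at most competitive (Theorem 1).
- (ii) If prices never fall below the competitive level, the expected *total* overcharge in these models is at most an explicit constant times $\sigma^{-2}$, for every horizon and discount factor (Theorem 2).
- (iii) For approximate equilibria we show where these conclusions stop (Theorem 3). Collusion is possible when $1\ll T\ll\sigma^{-2}$. With constant elasticities and small $\sigma$, a competitive average price is the only restriction on price cycles. In the linear duopoly, arbitrarily small secret price experiments restore collusion.
- (iv) The asymptotic conclusion of Theorem 1 extends to a class of non-Gaussian random walks. With constant elasticities, it also extends to firm-specific markets with arbitrary cross-elasticities (Proposition 2).

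### 1.3 Comparison to Relevant Literature

Research on pricing in changing markets, including Keskin and Zeevi (2017) and Jiang and Zhao (2026), has concentrated on the regret of a single seller. Research on algorithmic collusion mostly concerns particular classes of algorithms. Calvano et al. (2020), Meylahn and den Boer (2022) and Arunachaleswaran et al. (2024) exhibit algorithms that reach high prices. Hartline et al. (2024) and Nisan and Zerah (2026) give properties of algorithms that prevent this. Light and Wang (2026) and Wu and Zeevi (2026) study learners that omit rivals' prices from their models. We impose no learning rule, and require that no firm can gain much by changing its algorithm.

Green and Porter (1984) construct cartels under imperfect monitoring with independent demand shocks. With such shocks and suitable conditions on signals, patient players can cooperate even under private monitoring (Matsushima, 2004; Sugaya, 2022), and communication helps cartels (Harrington and Skrzypacz, 2011; Awaya and Krishna, 2016). Yamamoto (2019) proves a folk theorem with a hidden finite Markov state.

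The closest negative results that we know of are those of Sannikov and Skrzypacz (2007), Awaya and Krishna (2016), and Sugaya and Wolitzky (2023). The first rules out collusion as actions become frequent at a fixed interest rate. The other two bound incentives by comparing the quality of monitoring with impatience. For a fixed informative monitoring technology, those bounds become vacuous as the discount factor tends to one. Our bounds persist in that limit.

We borrow from this literature the idea of bounding incentives by likelihood ratios. The manipulation of beliefs about a persistent hidden state is known as signal jamming (Riordan, 1985; Holmström, 1999; Cisternas, 2018). Bhaskar and Mailath (2019) show that it makes long horizons costly in an agency problem. Our constructions are variants of the review strategies of Radner (1985), and alternating promotions appear as a form of cooperation in Lal (1990).

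### 1.4 Organization of the Paper

Section 2 sets up the model. Section 3 states the bounds and their converses, and Section 4 evaluates them in an example. Section 5 lists open questions. The proofs are in Section 6.

## 2 Model Primitives

### 2.1 Model Description

There are $n\ge2$ firms. In period $t\in\mathbb N$, firm $i$ chooses a price $p_{i,t}$ from an open interval $I_i$ and sells

$$d_{i,t}=M(t)\,D_i(p_t)\,\xi_{i,t},\qquad p_t=(p_{1,t},\dots,p_{n,t}).\tag{1}$$

The *market process* starts at $M(0)=1$, and $\log M(t)$ has independent $N(-\sigma^2/2,\sigma^2)$ increments. Thus $E[M(t)]=1$. The shock vectors $\xi_t$ are i.i.d. and independent of the market. Their components are positive, have mean one, and have logarithms with finite variance. They may be degenerate or correlated across firms.

The functions $D_i$ are positive and twice continuously differentiable on $\prod_i I_i$. We assume *proportional substitution*: for each $i$,

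$$\chi_i(p)=\partial\log D_j(p)/\partial p_i\quad\text{is positive and the same for all }j\ne i.\tag{2}$$

For $n=2$ this only says that the products are substitutes.

Firm $i$ has unit cost $k_i>0$, and we write $R_i(p)=(p_i-k_i)D_i(p)$. We assume that $R_i$ is bounded above when the rivals' prices range over a compact set. We fix a Nash equilibrium $p^\circ$ of the one-period game, with $p_i^\circ>k_i$, and call it the *competitive price*. In symmetric models we take $p^\circ$ symmetric.

A firm observes its own prices and sales, but not the market or the prices and sales of its rivals. Before each period the firms may exchange unverifiable messages, directly or through a mediator who sees only these messages. They may use private or shared randomization, independent of the market and the shocks. A *policy* $\Phi_i$ is any measurable rule that maps the firm's record to its messages and prices.

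Periods have weights $w_t$. Either $w_t=\mathbf 1(t\le T)$ for a finite horizon $T$, or $w_t=\delta^{t-1}$ for a discount factor $\delta\in(0,1)$, in which case $T=1/(1-\delta)$. In both cases $\sum_tw_t=T$. For a profile $\Phi=(\Phi_1,\dots,\Phi_n)$, define

$$\text{Profit}_i(\Phi)=\sum_t w_tE[(p_{i,t}-k_i)d_{i,t}],\qquad 
\text{AveragePrice}_i(\Phi)=\frac{\sum_t w_tE[p_{i,t}d_{i,t}]}{\sum_t w_tE[d_{i,t}]},$$

$$\text{Overcharge}(\Phi)=\sum_t w_t\sum_iE[(p_{i,t}-p_i^\circ)d_{i,t}].$$

For $\varepsilon\in[0,1]$, the profile is an *$\varepsilon$-equilibrium* if no firm can raise its profit by more than $\varepsilon T$ by changing its policy. The case $\varepsilon=0$ is Nash equilibrium.

Demand is *separable* if $D_i(p)=f_i(p_i)\prod_{j\ne i}h_j(p_j)$. A profile is *transparent* if, whenever all firms follow it, each firm can compute the whole vector $p_t$ from its own record before setting its price. Examples are pure strategies that depend only on public messages and public randomization, and prices recommended publicly by a common provider. Deviations from a transparent profile are still secret.

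**Assumption 1.** The policies in $\Phi$ prescribe only prices in a compact box $\mathcal P\subset\prod_iI_i$. Moreover, demand is separable or $\Phi$ is transparent.

A deviating firm may use any price in $I_i$.

### 2.2 The Temptation to Undercut

For $p\in\mathcal P$, let $p_i^s$ be the price at which firm $i$ multiplies each rival's demand by $e^s$, the other prices being fixed. Write $R_i(p;s)=R_i(p_i^s,p_{-i})$. By (2) and the implicit function theorem, there is an $s_0\in(0,1]$ such that $R_i(p;s)$ and its first two derivatives in $s$ exist and are bounded for $p\in\mathcal P$ and $|s|\le s_0$. Define

$$A_i(p)=-\frac{\partial R_i(p;s)}{\partial s}\Big|_{s=0}=-\frac{\partial R_i(p)/\partial p_i}{\chi_i(p)},\qquad B_i(p)=R_i(p)-R_i(p^\circ).$$

We call $A_i$ the *temptation* of firm $i$. It is the marginal gain from a price cut, per unit of log demand that the rivals lose, and it vanishes at $p^\circ$. Put $A=\sum_iA_i$ and $B=\sum_iB_i$.

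We use four standard models, all of which satisfy (2). All parameters are positive, and $I_i=(0,\infty)$ in the first three.

- *Constant elasticity:* $D_i=a_ip_i^{-b_i}\prod_{j\ne i}p_j^{c_j}$, with $b_i>1$.
- *Semi-log:* $D_i=a_i\exp(-b_ip_i+\sum_{j\ne i}c_jp_j)$.
- *Symmetric logit:* $D_i=ae^{-bp_i}/(1+\sum_jae^{-bp_j})$, with equal costs.
- *Symmetric linear duopoly:* $D_i=a-bp_i+cp_j$, with $c<b$ and equal costs. Here $I_1=I_2$ is bounded, and demand is bounded away from zero on $I_1\times I_2$.

The first two are separable. Two inequalities relate temptation to profit and to price:

$$B(p)\le\kappa A(p),\tag{3}$$

$$A(p)\ge\alpha\sum_i(p_i-p_i^\circ).\tag{4}$$

**Proposition 1.**

*(i) For constant-elasticity and semi-log demand, $A_i(p)=\omega_i(p_i-p_i^\circ)D_i(p)$, with $\omega_i=(b_i-1)/c_i$ and $\omega_i=b_i/c_i$, respectively.*

*(ii) For symmetric logit demand and the symmetric linear duopoly, there is a $\kappa>0$ such that (3) holds at all feasible prices.*

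*(iii) In all four models, on every feasible box $\prod_i[p_i^\circ,\bar p_i]$, inequality (4) holds for some $\alpha>0$.*

### 2.3 Weighting by Market Size

Let $\tilde P$ be the law under which the increments of $\log M$ are $N(\sigma^2/2,\sigma^2)$, while shocks and randomization keep their original law. Under $\tilde P$,

$$X(t)=\log M(t)-\sigma^2t/2$$

is a centered Gaussian random walk. The density of $\tilde P$ up to period $t$ is $M(t)$. Since $\xi_t$ is independent of $(p_t,M(t))$, we have, under any policies,

$$E[f(p_t)d_{i,t}]=E[M(t)f(p_t)D_i(p_t)]=\tilde E[f(p_t)D_i(p_t)]\tag{5}$$

whenever these expectations exist. In particular, $\text{Profit}_i=\sum_tw_t\tilde E[R_i(p_t)]$.

### 2.4 Discussion of Model Assumptions

For separable demand, the logarithm of (1) is the additive model of den Boer (2013), with the competitors' prices written out. We do not treat a market that is added to the level of demand.

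The compact box in Assumption 1 ensures that a small secret discount is always possible. Our argument does not cover firms that visit an enforceable price floor, or that can verify each other's sales or transaction prices. Public list prices are covered, as messages, provided that discounts can be hidden.

Our performance measures are expected amounts of money or ratios of expectations. They therefore weight each market path by its size, and for large $\sigma^2T$ they are dominated by paths on which the market has grown. Section 4 shows that the bounds can be strong while $\sigma^2T$ is still small.

## 3 Limits on Collusion in a Changing Market

In Sections 3.1 and 3.2 we take $\sigma>0$. Constants $C$ there depend on the demand functions, the costs and $\mathcal P$. They do not depend on $\sigma$, $T$, $\varepsilon$, the shock distribution or the profile.

### 3.1 Prices and Profits

**Theorem 1.** *Let $\Phi$ be an $\varepsilon$-equilibrium that satisfies Assumption 1, and put $\rho=(\sigma^2T)^{-1/3}+\sqrt\varepsilon$. Then, for every firm $i$,*

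$$\Big|\frac1T\sum_tw_tE[M(t)A_i(p_t)]\Big|\le C\rho.\tag{6}$$

*Consequently:*

*(i) For constant-elasticity or semi-log demand, and arbitrary policies,*
$$|\mathrm{AveragePrice}_i(\Phi)-p_i^\circ|\le C\rho.$$

*(ii) For symmetric logit demand or the symmetric linear duopoly, and transparent $\Phi$,*
$$\frac1T\sum_i\mathrm{Profit}_i(\Phi)\le\sum_iR_i(p^\circ)+C\rho.$$

By (6), patient firms satisfy on average the first-order condition of the one-period game. Threats of punishment cannot support a lasting temptation to undercut.

The proof uses one simple deviation. The firm keeps running its algorithm, applies a slowly growing discount or surcharge to the prices that it proposes, and feeds it suitably adjusted sales figures. Every algorithm in the market, including the firm's own, then behaves as if only the market had moved.

### 3.2 The Total Overcharge

Many cartels never price below the competitive level, and punish by returning to it. For these, the damage is bounded independently of the horizon.

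**Theorem 2.** *Let $\Phi$ be an $\varepsilon$-equilibrium that satisfies Assumption 1 with $\mathcal P=\prod_i[p_i^\circ,\bar p_i]$, and suppose that (4) holds on $\mathcal P$ for some $\alpha>0$. Then*

$$\mathrm{Overcharge}(\Phi)\le C\big(\sigma^{-2}+\varepsilon^{1/4}T\big).\tag{7}$$

*More precisely, there is a $K>0$ with $|B|\le KA$ on $\mathcal P$. For any such $K$, with $\bar A=\max_{\mathcal P}A$ and with $C$ depending also on $K$,*

$$\sum_tw_tE[M(t)A(p_t)]\le\frac{3K^2}{\sigma^2}\,\bar A+C\varepsilon^{1/4}T.\tag{8}$$

**Remark 1.** In an exact equilibrium, the accumulated temptation is at most that of $3K^2/\sigma^2$ periods at its maximal level. This is the order of the time that log market size needs to drift by $K$. The bound covers all episodes of collusion together, so a cartel cannot escape it by dissolving, re-estimating the market and starting again.

### 3.3 Collusion That Remains Possible

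A *schedule* is a periodic sequence $(q_t)$ of feasible price vectors. A profile *$\varepsilon$-sustains* a schedule if it is an $\varepsilon$-equilibrium and, with probability at least $1-\varepsilon$ under both $P$ and $\tilde P$, we have $p_t=q_t$ for all $t$.

**Theorem 3.** *Fix $\varepsilon\in(0,1]$ and the shock distribution.*

*(i) Suppose that a schedule gives each firm $i$ at least $R_i(p^\circ)$ on average over a cycle. There are $\eta>0$ and $T_0$ such that a transparent profile $\varepsilon$-sustains it whenever $T\ge T_0$ and $0\le\sigma^2T\le\eta$. The profile uses only the scheduled prices and $p^\circ$.*

*(ii) Let demand have constant elasticities, and suppose that $(q_{i,t}-p_i^\circ)D_i(q_t)$ sums to zero over a cycle, for each $i$. There are $\sigma_0>0$ and $T_0$ such that a transparent profile $\varepsilon$-sustains the schedule whenever $\sigma\le\sigma_0$ and $T\ge T_0$. The profile uses the scheduled prices and one further price vector, which does not depend on $\varepsilon$, $\sigma$ or $T$.*

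*(iii) In the symmetric linear duopoly, fix any $\sigma$ and any feasible $q\ge p_1^\circ$ with $R_1(q,q)\ge R_1(p^\circ)$. For all sufficiently large $T$ there is an $\varepsilon$-equilibrium in which all prices stay within $\varepsilon$ of $q$, with probability at least $1-\varepsilon$ under both $P$ and $\tilde P$. It uses only such prices and $p^\circ$.*

**Remark 2.** A small common price increase above $p^\circ$ benefits every firm. Part (i), with $\varepsilon$ small and $T=\lfloor\eta/\sigma^2\rfloor$, therefore shows that $\sigma^{-2}$ in (7) cannot be replaced by $o(\sigma^{-2})$. It also shows that patience works in both directions. A constant cartel price can be approximately sustained for $1\ll T\ll\sigma^{-2}$, but under Assumption 1 not for $T\gg\sigma^{-2}$.

**Remark 3.** Part (ii) and Theorem 1(i) give a characterization for constant elasticities. Let $\sigma\to0$ and $\sigma^2T\to\infty$. A schedule can be sustained with vanishing $\varepsilon$, by profiles with prices in some fixed compact box, if and only if every firm's sales-weighted price is competitive.

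**Remark 4.** Part (iii) shows that transparency cannot be dropped for linear demand. By secretly varying its own price, a firm measures its price elasticity, which depends on the rival's price but not on the market. Price experiments, the standard tool for learning demand, thus also serve to police a cartel. With separable demand the elasticity does not depend on rivals' prices, and this route is closed.

### 3.4 Other Market Processes

**Proposition 2.** *Fix $\varepsilon$ and a compact feasible box, and for each $T$ take an $\varepsilon$-equilibrium with prices in that box.*

*(i) Let $\log M$ be any random walk from zero with $E[M(1)]=1$, whose step distribution has an absolutely continuous part with an everywhere positive density. Under Assumption 1, the left-hand side of (6) has limit superior at most $C\sqrt\varepsilon$ as $T\to\infty$.*

*(ii) Let $d_{i,t}=M_i(t)\,a_ip_{i,t}^{-b_i}\prod_{j\ne i}p_{j,t}^{c_{ij}}\,\xi_{i,t}$, with $b_i>1$ and arbitrary real $c_{ij}$. Let $(\log M_i(t))_{i\le n}$ be a random walk from zero with an everywhere positive step density on $\mathbb R^n$ and $E[M_i(1)]=1$. Then, for arbitrary policies,*
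$$\limsup_{T\to\infty}|\mathrm{AveragePrice}_i-p_i^\circ|\le C\sqrt\varepsilon.$$

Part (i) includes a market that follows a deterministic trend except for arbitrarily rare jumps by a lognormal factor.

## 4 Numerical Illustration

**Set-up:** Take two firms with $D_i=p_i^{-3}p_j^{1/2}$ and $k_i=2/3$. The competitive price is $1$, and the most profitable common price is $10/9$. Put
$$Q=\tfrac12(D_1+D_2),\qquad V=\tfrac12(p_1D_1+p_2D_2).$$
The overcharge per period and unit of market size is $O=2(V-Q)$, and we have $A=4O$ and $B=O+\frac23(Q-1)$.

With $x=\frac12|\log(p_1/p_2)|$, direct calculation gives
$$V^5/Q^3=\cosh^5(2.5x)/\cosh^3(3.5x).$$
This function equals $1$ at $x=0$. It first decreases and then increases, because $\tanh(3.5x)/\tanh(2.5x)$ is decreasing. At $p_1/p_2=3$ it is approximately $0.96$.

Hence, whenever neither price exceeds three times the other, $V\le Q^{3/5}\le\frac35Q+\frac25$. This rearranges to $B\le A/24$.

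On $[1,10/9]^2$ we also have $B\ge0$. Indeed, $R_1+R_2\ge2\sqrt{r(p_1)r(p_2)}$, where $r(p)=(p-\frac23)p^{-5/2}$ increases on $[1,10/9]$. Theorem 2 therefore applies on this box with $K=1/24$.

**Results:** In every Nash equilibrium with prices between the competitive price and the cartel price $10/9$, the expected total overcharge is at most that of $1/(192\sigma^2)$ periods at the cartel price.

| Volatility $\sigma$ per period | 0.5% | 1% | 2% |
|---|---|---|---|
| Bound in periods of cartel pricing (rounded up) | 209 | 53 | 14 |

With weekly pricing and a weekly volatility of 1%, the bound is about one year of cartel pricing, however patient the firms are.

**Comparison to price cycles:** Now allow prices below the competitive level. By (6) and $B\le A/24$, there is still no long-run gain in joint profit as long as neither price exceeds three times the other.

A gain requires more extreme cycles. Let the firms take turns charging four times the other's price, at the level where $V=Q$. Then $Q\approx1.067$, so each firm earns about 6.7% more than under competition. For small $\sigma$, this schedule can be approximately sustained by Theorem 3(ii).

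## 5 Conclusion and Future Research

Transient demand shocks delay the detection of a price cut, whereas a random walk in market size can hide it permanently. Under Assumption 1, this forces patient firms to satisfy the competitive first-order conditions on average. In the standard models of Section 2.2, it also bounds the total overcharge of cartels that never price below the competitive level.

Several questions remain. We do not know whether exact equilibria attain the order $\sigma^{-2}$ in Theorem 2, or whether the exponent $1/3$ in Theorem 1 is optimal. We have not described the regime in which $\sigma^2T$ tends to a positive constant. Slowly mean-reverting markets, and markets that enter the level of demand additively, also need separate treatment.

## 6 Proofs

### Proof of Proposition 1

Part (i) follows by differentiation, using $p_i^\circ=k_ib_i/(b_i-1)$ and $p_i^\circ=k_i+1/b_i$, respectively. It implies (iii) for these two models. In the remaining models write $x_i=p_i-p_i^\circ$ and $m_i=p_i-k_i$, and let $m^\circ>0$ be the competitive margin.

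*Linear duopoly.* Put $y=(x_1+x_2)/2$ and $v=(x_1-x_2)/2$. The mean demand is $\bar D=bm^\circ-(b-c)y$. Since $A_i=(2bx_i-cx_j)D_j/c$, we obtain

$$cA=2(2b-c)y\bar D+2(2b+c)(b+c)v^2,\qquad B=2cm^\circ y-2(b-c)y^2-2(b+c)v^2.$$

The first identity gives (iii). With $\kappa=c^2/(b(2b-c))$ it also gives
$$\kappa A\ge2cm^\circ y-2(c/b)(b-c)y^2\ge B.$$

*Logit.* Here $\chi_i=bD_i$ and $A_i=m_i-R_i-1/b$. Since $A_i(p^\circ)=0$, we have $A=\sum_ix_i-B$.

Let $D^\circ<1/n$ be the competitive demand per firm. If all $x_i\ge0$, total demand is at most $nD^\circ$, so
$$B=\sum_ix_iD_i+m^\circ\Big(\sum_iD_i-nD^\circ\Big)\le\big(\max_iD_i\big)\sum_ix_i.$$
This gives (iii).

For (ii), let $\lambda=(n-1)(D^\circ)^2/(1-D^\circ)<D^\circ$. We claim that $G=\sum_iR_i-\lambda\sum_im_i$ is maximized over $\mathbb R^n$ at $p^\circ$.

Put $m_*=\min_im_i$. Since $D_i\le e^{-b(m_i-m_*)}$,
$$G\le m_*\Big(\sum_iD_i-n\lambda\Big)-\lambda\sum_i(m_i-m_*)+n/b.$$
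Total demand tends to $1$ as $m_*\to-\infty$ and to $0$ as $m_*\to\infty$. As $0<n\lambda<1$, it follows that $G\to-\infty$ at infinity, so a maximizer exists.

The first-order conditions are
$$D_i\Big(1+b\sum_jR_j-bm_i\Big)=\lambda\quad\text{for all }i,$$
and $p^\circ$ satisfies them. Both factors on the left are positive, and both are larger for a firm with a smaller margin. All margins therefore equal a common value $m$, and the condition becomes
$$D(m)\big[1-bm(1-nD(m))\big]=\lambda.$$
For $m\le0$ the left side exceeds $D^\circ>\lambda$. For $m>0$ both factors decrease, so there is at most one solution. This proves the claim.

Hence $B\le\lambda\sum_ix_i=\lambda(A+B)$, which is (3) with $\kappa=\lambda/(1-\lambda)$. ∎

### Two Lemmas

Fix a profile $\Phi$ that satisfies Assumption 1. When all firms follow it, the prices can be written as $p_t=\pi_t(M,\zeta)$, where $\zeta$ collects the shocks and the randomization. The function $\pi_t$ depends only on market values before period $t$.

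**Lemma 1.** *Let $(z_t)$ be a deterministic sequence with $|z_t|\le s_0$, and put $M^z(t)=M(t)e^{z_t}$. Each firm $i$ has a policy whose profit against $\Phi_{-i}$ is*
$$\sum_tw_t\tilde E\big[R_i(\pi_t(M^z,\zeta);z_t)\big].$$

*Proof.* Firm $i$ runs $\Phi_i$ on an altered record, and sends the messages that $\Phi_i$ prescribes for that record. If the prescribed price vector in period $t$ is $p$, the firm charges $p_i^{z_t}$. In the record it enters the price $p_i$ and the sales figure
$$d_{i,t}\,e^{z_t}\,\frac{D_i(p)}{D_i(p_i^{z_t},p_{-i})}.$$

We show by induction that all records coincide with those that $\Phi$ generates in the market $M^z$. Suppose that this holds before period $t$. Then the messages coincide, and the prescribed vector is $p=\pi_t(M^z,\zeta)$.

The firm can carry out the step above. If demand is separable, both $p_i^{z_t}$ and the displayed ratio depend only on $p_i$ and $z_t$. If $\Phi$ is transparent, the firm computes $p$ from its altered record.

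Each rival $j$ sells $M(t)e^{z_t}D_j(p)\xi_{j,t}$, and firm $i$ records $M(t)e^{z_t}D_i(p)\xi_{i,t}$. This completes the induction. The formula for the profit follows from (5), applied to the true market $M$. ∎

**Lemma 2.** *Let $\Phi$ also be an $\varepsilon$-equilibrium, and let $L\in\mathbb N$. Put $t'=\min\{t,L\}$, $\psi_t=t'/L$ and $Z_t=X(t')/(\sigma^2L)$. Then, for each $i$,*

$$\Big|\sum_tw_t\tilde E\big[\psi_tA_i(p_t)-Z_tB_i(p_t)\big]\Big|\le C\sqrt\varepsilon\,T\Big(1+\frac1{\sigma^2L}\Big).\tag{9}$$

*Proof.* Apply Lemma 1 with $z_t=s\psi_t$, where $|s|\le s_0$. Replacing $M$ by $M^z$ adds $s/L$ to each of the first $L$ steps of $X$. Up to period $t$, the shifted law has density
$$\Lambda_t(s)=\exp(sZ_t-s^2v_t/2),\qquad v_t=\tilde E[Z_t^2]\le1/(\sigma^2L),$$
with respect to $\tilde P$. The deviation therefore earns
$$F(s)=\sum_tw_t\tilde E\big[R_i(p_t;s\psi_t)\Lambda_t(s)\big],$$
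where $p_t$ denotes the prices under $\Phi$.

Under the density $\Lambda_t(s)$, the variable $Z_t-sv_t$ is $N(0,v_t)$. Hence $\tilde E|\Lambda_t'(s)|\le\sqrt{v_t}$ and $\tilde E|\Lambda_t''(s)|\le2v_t$. Since $R_i(p;\cdot)$ and its first two derivatives are bounded, dominated convergence permits differentiation under the sum and the expectation, and
$$|F''(s)|\le CT\big(1+1/(\sigma^2L)\big).$$
Because $\tilde E[Z_t]=0$, the left side of (9) equals $|F'(0)|$.

The equilibrium condition gives $F(\pm s)\le F(0)+\varepsilon T$. By Taylor's theorem,
$$|F'(0)|\le\varepsilon T/s+CsT\big(1+1/(\sigma^2L)\big),\qquad 0<s\le s_0.$$
Take $s=s_0\sqrt\varepsilon$ if $\varepsilon>0$, and let $s\downarrow0$ otherwise. ∎

### Proof of Theorem 1

Since $A_i$ is bounded on $\mathcal P$, we may assume that $\sigma^2T\ge1$. Take $L=\lceil T(\sigma^2T)^{-1/3}\rceil$ in Lemma 2. Then
$$\tilde E|Z_t|\le(\sigma^2L)^{-1/2}\le(\sigma^2T)^{-1/3}\le1,\qquad \sum_tw_t(1-\psi_t)\le L-1\le T(\sigma^2T)^{-1/3}.$$
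As $A_i$ and $B_i$ are bounded, (9) gives $|\sum_tw_t\tilde E[A_i(p_t)]|\le C\rho T$. This is (6).

For (i), equation (5) and Proposition 1(i) give
$$\text{AveragePrice}_i-p_i^\circ=\frac{\sum_tw_t\tilde E[A_i(p_t)]}{\omega_i\sum_tw_t\tilde E[D_i(p_t)]},$$
and the denominator is at least $\omega_iT\min_{\mathcal P}D_i$. For (ii), sum (6) over $i$ and apply (3). ∎

### Proof of Theorem 2

The function $B$ is Lipschitz on $\mathcal P$ and vanishes at $p^\circ$. So (4) implies that $K$ exists, and also that $\sum_i(p_i-p_i^\circ)D_i(p)\le CA(p)$. It therefore suffices to prove (8).

Put $\theta=K^2/\sigma^2$. If $T\le3\theta$, then (8) is trivial. Otherwise take $L=\lceil T\rceil\le2T$ in Lemma 2, and note that $1/(\sigma^2L)\le1/(3K^2)$.

The variable $U_t=X(t')/(\sigma\sqrt{t'})$ is standard normal under $\tilde P$. Since $|B|\le KA$,
$$L|Z_tB(p_t)|\le\sqrt{\theta t'}\,|U_t|A(p_t)\le\tfrac12(t'+\theta U_t^2)A(p_t).$$
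Summing (9) over $i$ and multiplying by $2L$ thus gives

$$\sum_tw_t\tilde E\big[(t'-\theta U_t^2)A(p_t)\big]\le C\sqrt\varepsilon\,T^2.\tag{10}$$

Fix $\ell>0$, let $U$ be standard normal, and put $\varphi(t)=E[(\ell+\theta U^2-t')^+]$. By (10) and $0\le A\le\bar A$,
$$\ell\sum_tw_t\tilde E[A(p_t)]\le\bar A\sum_tw_t\varphi(t)+C\sqrt\varepsilon\,T^2.$$

The function $\varphi$ is nonnegative and nonincreasing, the weights lie in $[0,1]$, and $\sum_tw_t\le L$. Using $\sum_{t\ge1}(y-t)^+\le y^2/2$, we find
$$\sum_tw_t\varphi(t)\le\sum_{t=1}^L\varphi(t)\le\tfrac12E[(\ell+\theta U^2)^2]=\tfrac12(\ell^2+2\ell\theta+3\theta^2).$$
The choice $\ell=\theta+\varepsilon^{1/4}T$ yields (8). ∎

### Proof of Theorem 3

Fix a small $\gamma\in(0,1/e)$ and put $H=\lceil T\log(1/\gamma)\rceil$, so that $\sum_{t>H}w_t\le\gamma T$.

In each construction, a firm may send a public alarm at the end of any period $t\le H$. After the first alarm, all firms charge a fixed vector $\underline p$ forever. Let $\tau$ be the period of that alarm, with $\tau=\infty$ if there is none.

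We use the following consequence of summation by parts. If all partial sums of a finite sequence are at most $y\ge0$, then so is its sum weighted by $(w_t)$.

**Parts (i) and (ii).** Constants $C$ now depend only on demand, costs and the schedule. Let $\bar R_i$ be the average of $R_i(q_t)$ over a cycle.

*Step 1: the profile.* We need $\sup_{p_i}R_i(p_i,\underline p_{-i})\le\bar R_i$ for all $i$. In (i), take $\underline p=p^\circ$. In (ii), $\bar R_i$ equals $p_i^\circ-k_i$ times average demand and is therefore positive, so any sufficiently small $\underline p$ will do.

For a sequence $(y_t)$, define a forecast $\hat y_t$ as follows. In (i), $\hat y_t=0$. In (ii), divide time into blocks of $N$ periods, where $N$ is a multiple of the cycle length. Let $\hat y_t$ be the mean of $y$ over the preceding block, and zero in the first block. This is a block version of the sliding-window estimator of den Boer (2013).

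Let $e_{j,t}=\log\xi_{j,t}-E[\log\xi_{j,t}]$, with variance $\nu_j$. Firm $j$ follows the schedule and computes
$$y_{j,t}=\log\frac{d_{j,t}}{D_j(q_t)}-\frac{\sigma^2t}2-E[\log\xi_{j,t}],\qquad S_{j,t}=\sum_{u\le t}\big[(y_{j,u}-\hat y_{j,u})^2-\nu_j\big].$$
It raises the alarm if $S_{j,t}>3\gamma T$. This profile is transparent.

*Step 2: a likely event.* Suppose that firm $i$ uses an arbitrary policy, and let $j$ range over its rivals. Put
$$z_t=\log\big(D_j(p_{i,t},q_{-i,t})/D_j(q_t)\big).$$
When treating the case in which all firms comply, put $z_t=0$ instead and let $j$ range over all firms. Define
$$g^0_{j,t}=X(t)-\hat X(t)-\hat e_{j,t},\qquad g_{j,t}=g^0_{j,t}+z_t-\hat z_t.$$
For $t\le\tau$ we have $y_{j,t}-\hat y_{j,t}=g_{j,t}+e_{j,t}$.

Let $\mathcal E$ be the event that, for all these $j$ and all $t\le H$,

$$\sum_{u\le t}(g^0_{j,u})^2\le\gamma T,\qquad\Big|\sum_{u\le t}(e_{j,u}^2-\nu_j)\Big|\le\frac{\gamma T}2,\qquad\Big|\sum_{u\le t}2g_{j,u}e_{j,u}\Big|\le\frac12\sum_{u\le t}g_{j,u}^2+\frac{\gamma T}2.\tag{11}$$

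We bound the probability that each condition fails, under both $P$ and $\tilde P$.

For $t\le H$, the second moment of $g^0_{j,t}$ is at most $\sigma^2H+(\sigma^2H)^2$ in (i), and at most $2N\sigma^2+(2N\sigma^2)^2+\nu_j/N$ in (ii). By Markov's inequality, the first condition fails with arbitrarily small probability if $\eta$ is small in (i), or if $N$ is large and then $\sigma_0$ is small in (ii).

The second condition holds with probability tending to one as $T\to\infty$, by the strong law of large numbers.

For the third we use the inequality of Dubins and Savage (1965). If adapted variables $Y_u$ have conditional means zero and finite conditional variances $V_u$, then for $a,b>0$,
$$P\Big(\exists t:\ \sum_{u\le t}Y_u\ge a+b\sum_{u\le t}V_u\Big)\le\frac1{1+ab}.$$
Condition on the market, the randomization and the earlier shocks. Take $Y_u=\pm2g_{j,u}e_{j,u}$, $a=\gamma T/2$ and $b=1/(8(1+\nu_j))$. The third condition then fails with probability at most $32(1+\nu_j)/(\gamma T)$.

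We can thus choose the thresholds in the theorem so that $\mathcal E$ has probability at least $1-\gamma$, uniformly over firm $i$'s policy. On $\mathcal E$, for $t\le\min\{\tau,H\}$,

$$\tfrac12\sum_{u\le t}g_{j,u}^2-\gamma T\le S_{j,t}\le\tfrac32\sum_{u\le t}g_{j,u}^2+\gamma T.\tag{12}$$

*Step 3: compliance.* If all firms comply, then $g=g^0$, and (11) and (12) show that no alarm occurs on $\mathcal E$. The schedule is then followed forever. Each firm earns at least $T\bar R_i-C(1+\gamma T)$.

*Step 4: deviations.* Let $t_1=\min\{\tau-1,H\}$. On $\mathcal E$, inequality (12) gives $\sum_{t\le t_1}g_{j,t}^2\le8\gamma T$. Hence $\sum_{t\le t_1}(z_t-\hat z_t)^2\le18\gamma T$, and by Cauchy–Schwarz,

$$\sum_{t\le t_1}w_t|z_t-\hat z_t|\le\sqrt{18\gamma}\,T.\tag{13}$$

We claim that
$$R_i(p_t)\le r_t+C|z_t-\hat z_t|\qquad(t\le t_1),$$
for a sequence $(r_t)$ such that all partial sums of $r_t-\bar R_i$ are at most $C$.

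In (i), take $r_t=R_i(q_t)$. The inequality follows from smoothness when $|z_t|$ is small, and from the upper bound on $R_i$ otherwise.

In (ii), we have
$$R_i(q;s)=(q_ie^{s/c_i}-k_i)e^{-b_is/c_i}D_i(q)\qquad(s\in\mathbb R).$$
Choose $s_1>0$ with $q_{i,t}e^{-s_1/c_i}\le p_i^\circ$ for all $t$. Each function $R_i(q_t;\cdot)$ increases on $(-\infty,-s_1]$, and is bounded and Lipschitz on $[-s_1,\infty)$. The inequality therefore holds with $r_t=R_i(q_t;\max\{\hat z_t,-s_1\})$.

The sum of $R_i(q_t;s)$ over a cycle has the form $Ve^{(1-b_i)s/c_i}-We^{-b_is/c_i}$ with $V,W>0$. Its only stationary point is its global maximum, and by hypothesis that point is $s=0$. Since $\hat z_t$ is constant on each cycle, $r_t-\bar R_i$ has a nonpositive sum over each cycle. This proves the claim.

After an alarm, firm $i$ earns at most $\bar R_i$ per period. Period $\tau$, the periods after $H$, and the complement of $\mathcal E$ together add at most $C(1+\gamma T)$. By (13) and the claim, every deviation earns at most
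$$T\bar R_i+C(1+\sqrt\gamma\,T).$$
Comparing with Step 3, and taking $\gamma$ small and then $T$ large, proves (i) and (ii).

**Part (iii).** Take $\underline p=p^\circ$, and choose $h\in(0,\varepsilon]$ such that $q\pm h$ are feasible. Until the alarm, firm $j$ charges $q+h\iota_{j,t}$, where the $\iota_{j,t}$ are private independent fair signs. For a rival price $x$, put
$$D_\pm(x)=a-b(q\pm h)+cx,\qquad\Gamma(x)=\tfrac12\log\frac{D_+(x)}{D_-(x)}=-\operatorname{artanh}\frac{bh}{a-bq+cx}.$$
The function $\Gamma$ is concave, with $\Gamma'>0$. Firm $j$ raises the alarm if
$$\sum_{u=2}^t\Big[\iota_{j,u}\log\frac{d_{j,u}}{d_{j,u-1}}-\Gamma(q-h)\Big]<-\gamma T.$$

For $2\le u\le\tau$, and any policy of the rival $i$,
$$\iota_{j,u}\log\frac{d_{j,u}}{d_{j,u-1}}=\Gamma(p_{i,u})+\iota_{j,u}W_u,\qquad W_u=\log\frac{M(u)\,\xi_{j,u}\sqrt{D_+(p_{i,u})D_-(p_{i,u})}}{d_{j,u-1}}.$$
The variable $W_u$ does not depend on $\iota_{j,u}$ or on later signs of firm $j$. Its second moment is bounded uniformly in $u$ and in the rival's policy, under both $P$ and $\tilde P$. By Doob's inequality, the event
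$$\max_{t\le H}\Big|\sum_{u=2}^t\iota_{j,u}W_u\Big|\le\gamma T$$
has probability at least $1-\gamma$ for large $T$.

If both firms comply, then $\Gamma(p_{i,u})\ge\Gamma(q-h)$. On the intersection of these events for $j=1,2$, no alarm occurs. Each firm therefore earns at least $TR_i(q,q)-C(h+\gamma)T$.

If firm $i$ deviates, then on the event for firm $j$, concavity of $\Gamma$ gives
$$\sum_{u=2}^t(p_{i,u}-q+h)\ge-\frac{2\gamma T}{\Gamma'(q-h)},\qquad t\le\min\{\tau-1,H\}.$$
Since $R_i$ is concave in the firm's own price,
$$R_i(p_u)\le R_i(q,q)+\frac{\partial R_i}{\partial p_i}(q,q)\,(p_{i,u}-q+h)+Ch,$$
and the derivative is nonpositive because $q\ge p_1^\circ$. Treating the first period and the remaining periods as in Step 4, we find that the deviation earns at most
$$TR_i(q,q)+C\big(1+hT+\gamma T+\gamma T/\Gamma'(q-h)\big).$$
Choose $h$ small, then $\gamma$ small, and then $T$ large. ∎

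### Proof of Proposition 2

Fix a firm $i$. Let $\tilde\nu$ be the step distribution weighted by the growth factor of its market, and let $\tilde P$ have i.i.d. steps with this law. Then (5) holds for firm $i$.

In (i), Lemma 1 applies unchanged, and a deviation $z$ adds $z_t$ to the log market as perceived by the algorithms. Put $\mathbf u=1$.

In (ii), let firm $i$ multiply its proposed price by $e^{z_t}$, and record the proposed price together with its true sales. The induction in Lemma 1 shows that this adds $z_t\mathbf u$ to the perceived log markets, where $u_i=-b_i$ and $u_j=c_{ji}$ for $j\ne i$. In this case we set $s_0=1$, $R_i(p;s)=R_i(p_ie^s,p_{-i})$ and $A_i=(b_i-1)(p_i-p_i^\circ)D_i$.

Fix $s$ with $0<|s|\le s_0/2$, and $L\in\mathbb N$. The firm independently draws $J$ uniformly from $[s,s+s^2]$ and $t_0$ uniformly from $\{1,\dots,L\}$. It then uses $z_t=J\,\mathbf 1(t\ge t_0)$.

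The law of a $\tilde\nu$-distributed step plus $J\mathbf u$ is absolutely continuous with respect to Lebesgue measure. It therefore has a density $f$ with respect to $\tilde\nu$. The law of the perceived market path has density
$$\Lambda=\frac1L\sum_{t=1}^Lf(\text{step}_t)$$
with respect to $\tilde P$. By the law of large numbers in $L^1$, $\tilde E|\Lambda-1|\to0$ as $L\to\infty$.

For $t\ge L$ we use the bound $R_i(p;J)\ge R_i(p)-sA_i(p)-Cs^2$, whose right side is bounded and does not involve $J$. Earlier periods cost at most $CL$. The equilibrium condition yields
$$-\frac sT\sum_tw_t\tilde E[A_i(p_t)]\le\varepsilon+C\big(s^2+\tilde E|\Lambda-1|+L/T\big).$$
Let $T\to\infty$ and then $L\to\infty$. Take $s=\pm s_0\sqrt\varepsilon/2$, or let $s\to0$ from both sides if $\varepsilon=0$. This proves (i), and (ii) follows as in the proof of Theorem 1(i). ∎
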